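# LOWER BOUNDS FOR THE CONVERGENCE RATE OF THE POINTWISE SYMMETRIC RANK-ONE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pointwise SR1 method for optimal control skips its update wherever an angle test with a fixed threshold $\sigma$ fails. We show that, for every smooth problem with a nonsingular extremal, convergence is no better than linear on an open set of arbitrarily accurate initial data. For the block form of the method on a class of convex linear-quadratic problems with coercivity constant $\alpha$, the worst r-factor over positive semidefinite initial Hessian errors of norm at most a small $\delta$ is exactly $\sigma^2\delta/(\alpha+\sigma^2\delta)$. For analytic problems that satisfy a nondegeneracy condition, and a small, nearly rank-one Hessian error in an output of relative degree $m\ge2$, the r-factor has exact order $\sigma^{2m}$ as $\sigma\to0$ for an open dense set of starting directions.

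**Key words.** SR1 update, pointwise quasi-Newton method, optimal control, skipped updates, lower bound

**AMS(MOS) subject classifications.** 49M15, 65J15, 65K10, 90C53

## 1. Introduction.

In the pointwise symmetric rank-one (SR1) method for optimal control [7], each time $t$ carries its own small approximate Hessian, and an angle test decides at each $t$ whether that matrix is updated. Kelley and Sachs [6] proved a linear estimate for one step of this method. We show that, when the threshold in the test is fixed, this estimate cannot be improved to a local superlinear convergence theorem on any problem that satisfies the standard assumptions.

Consider the problem

$$\text{minimize }\int_0^T L(x,u,t)\,dt\quad\text{subject to}\quad \dot x=f(x,u,t),\quad x(0)=x^0,$$

with $x(t)\in R^N$ and $u(t)\in R^M$. Put $H=p^Tf+L$, $z=(p,x,u)$, and $n=2N+M$. The necessary conditions are

$$F(z)=(\dot x-f,\ \dot p+H_x,\ H_u)=0,\qquad x(0)=x^0,\quad p(T)=0. \tag{1.1}$$

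All iterates satisfy the boundary conditions, so errors and steps lie in

$$X=\{s=(s^p,s^x,s^u)\in W^{1,\infty}\times W^{1,\infty}\times L^\infty \mid s^x(0)=0,\ s^p(T)=0\}.$$

We write $|\cdot|$ for the Euclidean and spectral norms and for Lebesgue measure, $\|\cdot\|_q$ for the $L^q$ norm, and $\|\cdot\|=\|\cdot\|_\infty$. Null sets are ignored. With $D=d/dt$, the derivative splits as $F'(z)=C(z)+A(z)$, where

$$C(z)=\begin{pmatrix}0&D-f_x&-f_u\\ D+f_x^T&0&0\\ f_u^T&0&0\end{pmatrix},\qquad A(z)=\begin{pmatrix}0&0&0\\0&H_{xx}&H_{xu}\\0&H_{ux}&H_{uu}\end{pmatrix}.$$

ASSUMPTION 1.1. *The functions $f$, $L$ and their derivatives in $(x,u)$ up to order two are continuous, and are locally Lipschitz in $(x,u)$ uniformly in $t$. Problem (1.1) has a continuous solution $z^*$. The operator $J=F'(z^*):X\to L^\infty$ is invertible, and so is $R(t)=H_{uu}(z^*(t),t)$ for each $t$.*

Let $\Pi$ be the projection $(p,x,u)\mapsto(0,x,u)$, and let $P$ be either $\Pi$ or the identity. Fix $\sigma\in(0,1)$. The initial data are $z_0\in z^*+X$ and a bounded measurable symmetric matrix function $B_0=PB_0P$. The method computes $s_k\in X$ and $r_k$ from

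$$(C(z_k)+B_k)s_k=-F(z_k),\qquad z_{k+1}=z_k+s_k, \tag{1.2}$$

$$r_k=P\big(F(z_{k+1})-F(z_k)-C(z_{k+1})s_k-B_ks_k\big).$$

At those $t$ where

$$|r_k(t)^Ts_k(t)|\ge\sigma\,|r_k(t)|\,|Ps_k(t)|>0 \tag{1.3}$$

it sets

$$B_{k+1}(t)=B_k(t)+\frac{r_k(t)r_k(t)^T}{r_k(t)^Ts_k(t)}. \tag{1.4}$$

Elsewhere $B_{k+1}(t)=B_k(t)$. When $P$ is the identity this is the method (4.5)–(4.6) of [6]. The choice $P=\Pi$, which we call the *block form*, updates only an $(N+M)\times(N+M)$ matrix, as in the experiments of [6]. We put $e_k=z_k-z^*$ and $E_k=B_k-A(z^*)$. The *r-factor* is $\limsup\|e_k\|^{1/k}$.

Pointwise updates for control problems go back to [5]. They are a continuum version of partitioned updates, for which there is a superlinear theory when the number of blocks is finite [4]. For SR1 in finite dimensions, convergence of the matrices under uniform linear independence of the steps was proved in [2], and multistep superlinear rates without that condition in [8], [1]. These results assume, among other things, that the angle test is passed at every step. The explicit superlinear rates of [11], [10] are for variants that keep the Hessian error semidefinite and need no test. Skipped updates are allowed in [6], where uniform linear independence is shown to give local q-linear convergence, and where comparatively large values of $\sigma$ are recommended for the pointwise method. We know of no earlier lower bound for the rate of (1.2)–(1.4).

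Quasi-Newton methods in Hilbert space can lose superlinear convergence when the initial error operator is not compact [9], [3]. Here the cause is the test (1.3). In the setting of § 4 the loss disappears if the test is removed, and in § 5 it occurs even when $J^{-1}E_0$ is compact.

In § 2 we describe the iteration when $E_0(t)$ is nearly of rank one. In § 3 we construct, for every problem that satisfies Assumption 1.1, an open set of data with only linear convergence. In § 4 we show that the constant in this lower bound is exact for the block form on a class of linear-quadratic problems with semidefinite errors. In § 5 we show that, for analytic problems and certain nearly rank-one errors in $H_{xx}$, generic starting directions produce a layer near $t=0$ in which the error is never corrected.

Our results concern the undiscretized iteration. The factors we find are very small for the values of $\sigma$ used in [6], so there is no conflict with the fast convergence observed there.

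## 2. Basic Lemmas.

### 2.1. Stability.

Let $E$ be a symmetric $n\times n$ matrix. We call

$$E_+=E-\frac{Ess^TE}{s^TEs}$$

an *admissible update* of $E$ if $|s^TEs|\ge\sigma|s||Es|>0$. Let $\lambda_1(E)\le\dots\le\lambda_n(E)$ be the singular values of $E$, and set

$$V_l(E)=\sum_{j=1}^l\Lambda^{-j}\lambda_j(E),\qquad \Lambda=8/\sigma^2 .$$

Each $V_l$ is Lipschitz with constant 1.

LEMMA 2.1. *An admissible update satisfies $V_n(E_+)\le V_n(E)$ and at least one of*

$$\text{(a)}\ \ V_{n-1}(E_+)\le V_{n-1}(E)-\Lambda^{-n}|E_+-E|,\qquad\text{(b)}\ \ V_n(E_+)\le V_{n-1}(E).$$

*Proof.* Let $|s|=1$, $r=Es$, and $\tau=|E_+-E|$, so that $\tau\le|r|/\sigma$. As in [2] and [6], we have $E_+s=0$ and $|E_+y|\le(1+\sigma^{-1})|Ey|$ for all $y$.

Let $i$ be the number of indices $j$ with $\lambda_j(E)\le\sigma^2\tau/2$. Fix $1\le j\le i$, and let $W$ be the span of eigenvectors belonging to $\lambda_1(E),\dots,\lambda_j(E)$. If $s'$ is the component of $s$ orthogonal to $W$, then

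$$\sigma|r|\le|s^Tr|\le\lambda_j(E)+|s'||r|\le(\sigma/2+|s'|)|r|.$$

Hence $|s'|\ge\sigma/2$, and in particular $i<n$. A unit vector $y=y'+\zeta s$ with $y'\in W$ has $|\zeta|\le2/\sigma$, so

$$|E_+y|=|E_+y'|\le(1+\sigma^{-1})(1+2\sigma^{-1})\lambda_j(E)\le\Lambda\lambda_j(E).$$

The minimax principle gives $\lambda_{j+1}(E_+)\le\Lambda\lambda_j(E)$. Since $\lambda_1(E_+)=0$, we obtain $V_{i+1}(E_+)\le V_i(E)$. If $i=n-1$, this is (b), which implies $V_n(E_+)\le V_n(E)$.

If $i\le n-2$, we use $\lambda_{i+1}(E)>4\tau/\Lambda$ and $\lambda_j(E_+)\le\lambda_j(E)+\tau$. For $l=n-1$ and $l=n$,

$$V_l(E_+)-V_l(E)\le-4\Lambda^{-i-2}\tau+\tau\sum_{j\ge i+2}\Lambda^{-j}\le-\Lambda^{-n}\tau.\qquad\square$$

It follows that a nearly rank-one error is either left almost unchanged or removed almost completely, however many updates are made.

LEMMA 2.2. *Let $\bar E$, $E_k$, and $\Delta_k$ be symmetric matrices, with $\operatorname{rank}\bar E\le1$ and $k$ running over a finite or infinite range. Suppose that for each $k$ either $E_{k+1}=E_k$, or $E_{k+1}+\Delta_k$ is an admissible update of $E_k+\Delta_k$. If $|E_0-\bar E|+\sum|\Delta_k|\le\epsilon$, then there is $k_*\in\{0,1,\dots,\infty\}$ such that*

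$$|E_k-\bar E|\le3\Lambda^n\epsilon\ \text{ for }k\le k_*,\qquad |E_k|\le3\Lambda^n\epsilon\ \text{ for }k>k_* .$$

*Proof.* Let $k_*$ be the first index at which an update satisfying (b) occurs, or $\infty$ if there is none. For $j<k_*$,

$$V_{n-1}(E_{j+1})\le V_{n-1}(E_j)+2|\Delta_j|-\Lambda^{-n}|E_{j+1}-E_j|.$$

Since $V_{n-1}(E_0)\le|E_0-\bar E|$, summation gives $\sum_{j<k_*}|E_{j+1}-E_j|\le2\Lambda^n\epsilon$. This proves the first estimate.

For $k>k_*$ we use the displayed inequality before $k_*$, (b) at $k_*$, and the monotonicity of $V_n$ afterwards. The result is $V_n(E_k)\le V_{n-1}(E_0)+2\sum|\Delta_j|\le2\epsilon$. Finally, $|E_k|\le\Lambda^nV_n(E_k)$. $\square$

### 2.2. Nearly Rank-One Errors.

Eliminating $s^u$ from $Js=g$ leaves a uniquely solvable linear two-point boundary value problem. Hence

$$(J^{-1}g)(t)=(0,0,R(t)^{-1}g^u(t))+\int_0^TG(t,r)g(r)\,dr, \tag{2.1}$$

where $G$ extends continuously to each of the triangles $t\le r$ and $t\ge r$. Let $\beta$ bound $|G|$ and the norms of $J^{-1}$ on $L^1$ and $L^\infty$, and put

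$$\delta_0=1/(5\beta).$$

If $Z$ is a matrix function with $\|Z\|\le1/(2\beta)$, then $J+Z$ is invertible, and $(J+Z)s=g$ implies

$$\|s\|_q\le2\beta\|g\|_q\quad(q=1,\infty),\qquad\|(s^p,s^x)\|\le2\beta\|g\|_1. \tag{2.2}$$

Let $I\subset[0,T]$ be a closed interval, let $v\in R^n$ be a unit vector with $\Pi v=v$, and let $d$ be continuous on $I$ with $0<|d|\le\delta_0$. Set

$$\bar E(t)=1_I(t)\,d(t)\,vv^T.$$

Given $\bar e\in X$, let $\mathcal U(\bar e,\bar E,\epsilon)$ be the set of initial data such that

$$\|E_0-\bar E\|<\epsilon\quad\text{and}\quad\|e_0/h-\bar e\|<\epsilon\ \text{ for some }h\in(0,\epsilon).$$

This set is open in the uniform norm. We write

$$w_k=v^Ts_k,\qquad\xi_k=(s_k^p,s_k^x),\qquad\bar s_0=-(J+\bar E)^{-1}J\bar e.$$

The constants in $O(\epsilon)$ terms may depend on the problem and on $\sigma$, $\bar e$, $\bar E$. They do not depend on $k$, $t$, or the initial data.

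LEMMA 2.3. *Let Assumption 1.1 hold and let $\epsilon$ be small. For all data in $\mathcal U(\bar e,\bar E,\epsilon)$ the iteration is well defined, $s_0/h=\bar s_0+O(\epsilon)$, and*

$$\|e_{k+1}\|_q\le\tfrac12\|e_k\|_q,\qquad\tfrac12\|e_k\|_q\le\|s_k\|_q\le\tfrac32\|e_k\|_q\qquad(q=1,\infty). \tag{2.3}$$

*There are measurable sets $I=S_0\supset S_1\supset\cdots$ such that $E_k=1_{S_k}\bar E+O(\epsilon)$. For $k\ge1$,*

$$(J+1_{S_k}\bar E)s_k=1_{S_{k-1}}d\,w_{k-1}v+g_k,\qquad\|g_k\|_q=O(\epsilon)\|s_{k-1}\|_q\quad(q=1,\infty). \tag{2.4}$$

*Moreover, for $k\ge0$,*

$$\begin{aligned}|w_k|&\ge(\sigma-O(\epsilon))|Ps_k|&&\text{on }S_k\setminus S_{k+1},\\ |w_k|&\le(\sigma+O(\epsilon))|Ps_k|&&\text{on }S_{k+1}.\end{aligned} \tag{2.5}$$

*Proof.* The operator $D$ enters $F$ linearly, so Taylor's theorem applies at each $t$. For small $\|e_k\|$, the operator $C(z_k)+B_k$ differs from $J+E_k$ by a matrix function of size $O(\|e_k\|)$, and

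$$(C(z_k)+B_k)e_{k+1}=E_ke_k+O(\|e_k\|\,|e_k|). \tag{2.6}$$

If also $\|e_{k+1}\|\le\|e_k\|$, then

$$F(z_{k+1})=-E_ks_k+O(\|e_k\|\,|s_k|),\qquad r_k=-E_ks_k+O(\|e_k\|\,|Ps_k|). \tag{2.7}$$

For $P=\Pi$ the last estimate holds because $r_k+B_ks_k$ is the change in $(0,H_x,H_u)$ from $(p_k,x_k,u_k)$ to $(p_k,x_{k+1},u_{k+1})$.

For any vectors $y$ and $s\ne0$, the symmetric matrix $(ys^T+sy^T)/|s|^2-(y^Ts)ss^T/|s|^4$ maps $s$ to $y$ and has norm at most $3|y|/|s|$. Thus $r_k=-(E_k+\Delta_k)Ps_k$ with $\Delta_k(t)$ symmetric and $\|\Delta_k\|=O(\|e_k\|)$. Where (1.3) holds, $E_{k+1}+\Delta_k$ is an admissible update of $E_k+\Delta_k$.

Suppose that the errors have been halved at each step up to $e_k$. Then $\sum_{j<k}\|\Delta_j\|=O(\epsilon)$, and Lemma 2.2, applied at each $t$, gives $\|E_k\|\le\delta_0+O(\epsilon)$. By (2.2) and (2.6), $z_{k+1}$ exists and $\|e_{k+1}\|_q\le(2/5+O(\epsilon))\|e_k\|_q$. This proves (2.3) by induction. The formula for $s_0$ follows from (2.6) with $k=0$.

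Let $S_k=\{t\in I\mid|E_k(t)|>|d(t)|/2\}$. By Lemma 2.2 these sets decrease and $E_k=1_{S_k}\bar E+O(\epsilon)$. Equation (2.4) follows from (1.2) and (2.7), since (2.3) gives $\|s_k\|_q\le\frac32\|s_{k-1}\|_q$.

To prove (2.5), take $t\in S_k$. The claim is trivial if $Ps_k(t)=0$, so we normalize $|Ps_k(t)|=1$. Then

$$|r_k|=|d||w_k|+O(\epsilon),\qquad|r_k^Ts_k|=|d|w_k^2+O(\epsilon),$$

and an update, if it is made, has norm between $|r_k|$ and $|r_k|/\sigma$. If $t\notin S_{k+1}$, an update of norm $|d|+O(\epsilon)$ was made, which gives the first line. If $|w_k|>\sigma+c\epsilon$ with $c$ large, then (1.3) holds and the update has norm at least $\sigma|d|-O(\epsilon)$. Hence $t\notin S_{k+1}$, which gives the second line. $\square$

## 3. A Lower Bound for Every Problem.

A step in the control that is concentrated on a short interval hardly moves the state. The vector $r_k(t)$ can still have a large state component. It is then almost orthogonal to $s_k(t)$, and the test fails. We show that this configuration reproduces itself. Let

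$$\alpha_0=\min_{0\le t\le T}|R(t)^{-1}|^{-1}.$$

THEOREM 3.1. *Let Assumption 1.1 hold, and let $P$ be $\Pi$ or the identity. Let $\sigma\in(0,1)$, $0<\delta\le\delta_0$, and*

$$0<\rho<\frac{\sigma^2\delta}{\alpha_0+\sigma^2\delta}.$$

*Then there are $c>0$ and a set $\mathcal U(\bar e,\bar E,\epsilon)$ on which $e_0\ne0$, $\|E_0\|<\delta$, the iteration is well defined, and*

$$\|e_k\|\le2^{-k}\|e_0\|,\qquad\|e_k\|_1\ge c\rho^k\|e_0\|\qquad\text{for all }k.$$

*If $R$ is positive definite, then $\bar E(t)$ is positive semidefinite.*

*Proof.* Choose $t_0$ and a unit vector $a\in R^M$ with $R(t_0)a=\lambda a$ and $|\lambda|=\alpha_0$. Choose $\theta\in(0,\sigma)$ and a constant $d$ with the sign of $\lambda$ such that $|d|<\delta$ and

$$\rho_1=\frac{\theta^2d}{\lambda+\theta^2d}>\rho.$$

Let $v=(0,\sqrt{1-\theta^2}\,b,\theta a)$, where $b\in R^N$ is any unit vector. Let $I$ be an interval of length $\ell$ that contains $t_0$, and put $\omega=\max_I|R(t)-R(t_0)|$. Define $\bar e$ by requiring $\bar s_0=(0,0,1_Ia)$. We choose $\ell$ small, and then $\epsilon$.

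Set $\mu_k=\int_{S_k}|w_k|\,dt$ and $\Gamma=\max(1/\rho,2/\theta)$. We prove by induction that

$$\max(\|s_k\|_1,\|\xi_k\|)\le\Gamma\mu_k \tag{3.1}$$

and that $\mu_k\ge\rho\mu_{k-1}$ for $k\ge1$. Up to $O(\epsilon)$, the numbers $\mu_0/h$, $\|s_0\|_1/h$, and $\|\xi_0\|/h$ equal $\theta\ell$, $\ell$, and $0$. So (3.1) holds for $k=0$.

Assume (3.1) for $k-1$. The right side of (2.4) has $L^1$ norm at most $(\delta_0+O(\epsilon))\mu_{k-1}$. By (2.2),

$$\max(\|s_k\|_1,\|\xi_k\|)\le\mu_{k-1}. \tag{3.2}$$

On $S_k$ the last block row of (2.4) reads

$$f_u^Ts_k^p+H_{ux}s_k^x+Rs_k^u+d\theta w_ka=d\theta w_{k-1}a+g_k^u .$$

We multiply by $\theta a^T$ and use $|w_k-\theta a^Ts_k^u|\le|\xi_k|$. This gives

$$|w_k-\rho_1w_{k-1}|\le c_1(|\xi_k|+\omega|s_k|+|g_k|)\quad\text{on }S_k, \tag{3.3}$$

where $c_1$ depends only on the problem.

Next we bound what is lost to updates. On $S_{k-1}\setminus S_k$, (2.5) gives

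$$\tfrac12(\sigma+\theta)|Ps_{k-1}|\le|w_{k-1}|\le\theta|Ps_{k-1}|+|\xi_{k-1}|.$$

On this set, therefore,

$$|w_{k-1}|\le|Ps_{k-1}|\le\frac{2\Gamma\mu_{k-1}}{\sigma-\theta}. \tag{3.4}$$

Integrating (3.3) and using (3.2) and (3.4), we obtain

$$\mu_k\ge\Big[\rho_1\Big(1-\frac{2\Gamma\ell}{\sigma-\theta}\Big)-c_1(\ell+\omega)-O(\epsilon)\Big]\mu_{k-1}.$$

The bracket exceeds $\rho$ when $\ell$ and $\epsilon$ are small. With (3.2) this gives (3.1) and completes the induction.

Finally, $\frac32\|e_k\|_1\ge\|s_k\|_1\ge\mu_k\ge\rho^k\mu_0$, while $\mu_0\ge h\theta\ell/2$ and $\|e_0\|\le h(\|\bar e\|+\epsilon)$. The upper estimate is (2.3). $\square$

Thus every neighborhood of $(z^*,A(z^*))$ contains a nonempty open set of data from which the method converges, but not r-superlinearly in any $L^q$ norm. This also excludes $j$-step q-superlinear convergence in these norms for every $j$. No fixed rescaling of the variables avoids the conclusion, because the theorem applies to the rescaled problem.

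## 4. Sharpness for Linear-Quadratic Problems.

In this section $f$ is affine and $L$ is quadratic in $(x,u)$, so $A$ and $C$ do not depend on $z$.

ASSUMPTION 4.1. *There is $\alpha>0$ such that all eigenvalues of $R(t)$ are at least $\alpha$ for every $t$, and $\int_0^Ts^TAs\,dt\ge\alpha\|\Pi s\|_2^2$ for all $s\in X$ with $\dot s^x=f_xs^x+f_us^u$.*

THEOREM 4.1. *Let Assumptions 1.1 and 4.1 hold for a linear-quadratic problem, and let $P=\Pi$. Suppose that $E_0(t)$ is positive semidefinite and $\|E_0\|\le\delta$, where $0<\delta\le\delta_0$. Then for every $z_0$ the r-factor is at most*

$$\rho=\frac{\sigma^2\delta}{\alpha+\sigma^2\delta}.$$

*Proof.* Here $r_k=-E_ks_k$ and

$$(J+E_k)s_k=E_{k-1}s_{k-1}\qquad(k\ge1). \tag{4.1}$$

By the Cauchy–Schwarz inequality $0\le E_{k+1}(t)\le E_k(t)$. Hence the iteration is well defined, and (2.3) follows from $(J+E_k)e_{k+1}=E_ke_k$.

Let $D_k$ be the set on which (1.3) holds. Each update enlarges the null space of $E_k(t)$, so each $t$ lies in at most $n$ of these sets. Therefore $|D_k|\to0$.

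Put $q_k=(s_k^TE_ks_k)^{1/2}$ and $a_k=\|q_k\|_2$, and let $c$ denote constants independent of $k$ and $t$. We have $|E_ks_k|\le\sqrt\delta\,q_k$, so (2.2) gives

$$\|s_k\|+\|q_k\|\le c\|q_{k-1}\|,\qquad\|\xi_k\|\le ca_{k-1}. \tag{4.2}$$

Off $D_k$ we have $q_k^2\le\sigma|\Pi s_k||E_ks_k|$, and hence $q_k^2\le\sigma^2\delta|\Pi s_k|^2$. Equivalently,

$$q_k^2/\rho\le\alpha|\Pi s_k|^2+q_k^2\quad\text{off }D_k. \tag{4.3}$$

We first derive an integrated estimate. Multiply (4.1) by $(\Pi s_k)^T$ and integrate. The first row of (4.1) is homogeneous, so the terms in $s_k^p$ form the derivative of $(s_k^p)^Ts_k^x$ and integrate to zero. Since $E_k=E_{k-1}$ off $D_{k-1}$,

$$\alpha\|\Pi s_k\|_2^2+a_k^2\le\int_0^Ts_k^TE_{k-1}s_{k-1}\,dt\le a_ka_{k-1}+c|D_{k-1}|\,\|q_{k-1}\|^2.$$

By (4.2) and (4.3) the left side is at least $a_k^2/\rho-c|D_k|\|q_{k-1}\|^2$. Thus

$$a_k\le\rho a_{k-1}+\eta_k\|q_{k-1}\|,\qquad\eta_k\to0. \tag{4.4}$$

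For a pointwise estimate, multiply the last row of (4.1) by $(s_k^u)^T$ and use the bound on $\xi_k$ in (4.2):

$$\alpha|\Pi s_k|^2+q_k^2\le s_k^TE_{k-1}s_{k-1}+ca_{k-1}(|\Pi s_k|+q_{k-1}). \tag{4.5}$$

The first term on the right is at most $\sqrt\delta\,|\Pi s_k|q_{k-1}$. So at every $t$,

$$|\Pi s_k|+q_k\le c(q_{k-1}+a_{k-1}). \tag{4.6}$$

Off $D_{k-1}\cup D_k$ that term is at most $q_kq_{k-1}$, and (4.3), (4.5), and (4.6) give

$$q_k^2\le\rho q_kq_{k-1}+ca_{k-1}(q_{k-1}+a_{k-1}).$$

Fix $\rho_1>\rho$. By Young's inequality, with $c$ now depending on $\rho_1$,

$$q_k\le\rho_1q_{k-1}+ca_{k-1}\quad\text{off }D_{k-1}\cup D_k. \tag{4.7}$$

At a given $t$, (4.7) holds for all but at most $2n$ indices, and (4.6) holds for the others. Hence $\|q_k\|\le cy_k$, where $y_0=\|q_0\|$ and $y_k=\rho_1y_{k-1}+a_{k-1}$. By (4.4),

$$\begin{pmatrix}a_k\\y_k\end{pmatrix}\le\begin{pmatrix}\rho&c\eta_k\\1&\rho_1\end{pmatrix}\begin{pmatrix}a_{k-1}\\y_{k-1}\end{pmatrix}$$

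componentwise. These matrices converge to one with spectral radius $\rho_1$, so $\limsup y_k^{1/k}\le\rho_1$. By (2.3) and (4.2), $\|e_k\|\le cy_{k-1}$. We let $\rho_1\downarrow\rho$ to finish the proof. $\square$

The two bounds meet when $\alpha=\alpha_0$. This is the case, for example, if $L=(|x|^2+|u|^2)/2$, for any linear dynamics.

COROLLARY 4.2. *Let Assumptions 1.1 and 4.1 hold for a linear-quadratic problem with $\alpha=\alpha_0$. Let $P=\Pi$ and $0<\delta\le\delta_0$. The supremum of the r-factor over all $z_0$ and all positive semidefinite $E_0$ with $\|E_0\|\le\delta$ is $\sigma^2\delta/(\alpha+\sigma^2\delta)$.*

*Proof.* Theorem 4.1 gives the upper bound. Theorem 3.1, with $E_0=\bar E$, gives the lower bound. $\square$

In this setting the test alone causes the linear rate. If the update is made wherever $r_k(t)\neq0$, then $q_k=0$ off the set of updated points. So (4.3) holds for every $\rho>0$, and the proof above gives r-superlinear convergence.

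The ordinary SR1 method behaves differently. Consider a finite-dimensional quadratic with Hessian $Q>0$, a positive semidefinite initial error, unit steps, and $\sigma<1/\operatorname{cond}(Q)$. Only finitely many updates occur, and after the last one the steps follow a power iteration with $(Q+E)^{-1}E$. If the method did not terminate, their directions would converge to a vector $s$ with $Es$ a positive multiple of $Qs$. Such a vector passes the test strictly, which would force another update. So that method terminates, while the pointwise method can be merely linear for every $\sigma$ even when the Hessian of $L$ is the identity.

Semidefiniteness cannot be dropped from Theorem 4.1. Take $f=0$, $x^0=0$, $M=2$, and $L=(|x|^2+|u|^2)/2$. Let $B_0$ be exact except for the control block $\operatorname{diag}(1/(1-\rho),1/(1+\rho))$, with $\rho>0$ small. Start from $p=x=0$ and $u=(\sqrt{1+\rho},\sqrt{1-\rho})$. Then $u_{k+1}=\operatorname{diag}(\rho,-\rho)u_k$ and $r_k^Ts_k=0$ for all $k$. The r-factor is $\|E_0\|/(1+\|E_0\|)$ for every $\sigma$.

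## 5. Generic Starting Directions.

The data in § 3 were adapted to $\sigma$. We now take an error that is independent of $\sigma$ and lies only in $H_{xx}$:

$$\bar E=d(t)\,vv^T\ \text{ on }I=[0,T],\qquad v=(0,b,0),\quad|b|=1, \tag{5.1}$$

with $d$ continuous and $0<|d|\le\delta_0$. An inexact curvature for a potential that depends on one position $b^Tx$ gives an error of this form. By (2.1), $J^{-1}\bar E$ is a compact integral operator. Let $\Psi$ be the transition matrix of $f_x$ along $z^*$.

ASSUMPTION 5.1. *The coefficients of $J$ are real analytic on $[0,T]$, and $f_u$ has rank $M$ at $t=0$. There are an integer $m\ge2$ and $\kappa\in R^M$ such that $\gamma=\kappa^TR(0)^{-1}\kappa\ne0$ and*

$$b^T\Psi(t,q)f_u(q)=(t-q)^{m-1}(\kappa^T+o(1))\quad\text{as }t\to0,\text{ uniformly in }0\le q<t.$$

Thus the output $b^Tx$ has relative degree $m$ near $t=0$. Any solution of $\dot s^x=f_xs^x+f_us^u$ with $s^x(0)=0$ satisfies

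$$b^Ts^x(t)=\int_0^t(t-q)^{m-1}(\kappa+o(1))^Ts^u(q)\,dq. \tag{5.2}$$

The test problem of [6, § 5] has $\dot x_1=(1-x_2^2)x_1-x_2+u$, $\dot x_2=x_1$, and $R=1$. It satisfies Assumption 5.1 with $b=(0,1)^T$, $m=2$, and $\kappa=1$.

### 5.1. The Green's Function Near the Initial Time.

LEMMA 5.1. *Let Assumptions 1.1 and 5.1 hold. There are $\tau_0\in(0,T)$, $c_2,c_3>0$, and $\nu\in R^N$ with the following property. For each measurable $S\subset[0,\tau_0]$ there are kernels $K_1,K_2$ on $(0,\tau_0]^2$ with*

$$c_2\le\frac{\operatorname{sign}(\gamma)\,K_i(t,r)}{\min(t,r)\,r^{m-1}}\le c_3$$

*such that, if $(J+1_S\bar E)s=\phi v$ and $\phi\in L^\infty$ vanishes outside $[0,\tau_0]$, then*

$$b^Ts^x(t)=t^{m-1}\int_0^{\tau_0}K_1(t,r)\phi(r)\,dr,\qquad\nu^Ts^x(t)=\int_0^{\tau_0}K_2(t,r)\phi(r)\,dr\qquad(0<t\le\tau_0).$$

*Proof.* We use the standard Riccati decoupling. Eliminating $s^u$ gives

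$$\dot s^x=A_0s^x-Us^p,\qquad\dot s^p=-Qs^x-A_0^Ts^p+\phi b,$$

where

$$A_0=f_x-f_uR^{-1}H_{ux},\quad U=f_uR^{-1}f_u^T,\quad Q=H_{xx}-H_{xu}R^{-1}H_{ux}+1_Sd\,bb^T.$$

When $S$ is empty and $\phi=0$, the solutions with $s^p(T)=0$ form an $N$-dimensional space. Since $J$ is injective, $s^x(0)$ ranges over all of $R^N$ on this space. These solutions therefore satisfy $s^p=Y_0s^x$ near $t=0$, with $Y_0$ continuous. The matrix $Y_0$ is symmetric because the system is Hamiltonian.

For small $\tau_0$, the problem

$$\dot Y+YA_0+A_0^TY-YUY+Q=0,\qquad Y(\tau_0)=Y_0(\tau_0),$$

has a symmetric solution on $[0,\tau_0]$, bounded independently of $S$ and $\tau_0$. The function $\pi=s^p-Ys^x$ satisfies

$$\dot\pi=-(A_0-UY)^T\pi+\phi b,\quad\pi(\tau_0)=0,\qquad\dot s^x=(A_0-UY)s^x-U\pi.$$

If $\Phi$ is the transition matrix of $A_0-UY$, then

$$s^x(t)=\int_0^{\tau_0}\int_0^{\min(t,r)}\Phi(t,q)f_u(q)R(q)^{-1}f_u(q)^T\Phi(r,q)^Tb\,dq\,\phi(r)\,dr.$$

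We have $A_0-UY=f_x+f_u\Theta$ with $\Theta$ uniformly bounded. By variation of constants and Assumption 5.1,

$$b^T\Phi(t,q)f_u(q)=b^T\Psi(t,q)f_u(q)+O((t-q)^m)=(t-q)^{m-1}(\kappa^T+o(1))$$

as $\tau_0\to0$, uniformly in $S$. Choose $\nu$ with $f_u(0)^T\nu=\kappa$, so that $\nu^T\Phi(t,q)f_u(q)=\kappa^T+o(1)$. Then $K_1$ and $K_2$ are the integrals over $0\le q\le\min(t,r)$ of

$$(1-q/t)^{m-1}(r-q)^{m-1}(\gamma+o(1))\qquad\text{and}\qquad(r-q)^{m-1}(\gamma+o(1)).$$

The upper bound is immediate. The lower bound follows by restricting to $q\le\min(t,r)/2$. $\square$

Put $K(t,r)=v^TG(t,r)v$ and $\psi(r)=\kappa^T(G(0,r)v)^u$. By (5.2), $K(t,r)=t^m(\psi(r)/m+o(1))$ as $t\to0$ for fixed $r>0$. Lemma 5.1 with $S$ empty then shows that neither $K(t,\tau_0)$ nor $\psi(t)$ vanishes for $0<t\le\tau_0$. Both are analytic on $[\tau_0,T]$, so the set

$$\mathcal Z=\{t\in(0,T]\mid\psi(t)K(t,\tau_0)=0\}$$

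is finite.

### 5.2. Regular Directions.

Let $\mathcal D$ be the subspace of $X$ with components in $C^1\times C^1\times C^0$, equipped with the norm of that product. For $\bar e\in\mathcal D$ put $\bar s_1=J^{-1}\bar E\bar s_0$ and $\bar w_j=v^T\bar s_j$ for $j=0,1$. We call $\bar e$ *regular* if the following conditions hold.

(i) The zeros $0=t_0<t_1<\dots<t_l$ of $\bar w_0$ are simple, $t_l<T$, and $\bar s_0^u(t_i)\ne0$ for all $i$.

(ii) $\zeta_1=\kappa^T\bar s_1^u(0)\ne0$, and $\bar w_1(t_i)\ne0$ for $i\ge1$.

(iii) With $\ell_i=|P\bar s_0(t_i)|/|\bar w_0'(t_i)|$ for $0\le i\le l$, either $l=0$ or

$$\zeta_2=\sum_{i=1}^l2\ell_i\,\psi(t_i)\,d(t_i)\,\bar w_1(t_i)\ne0.$$

LEMMA 5.2. *Under Assumptions 1.1 and 5.1, the regular directions are open and dense in $\mathcal D$.*

*Proof.* The map $\bar e\mapsto\bar s_0$ is an isomorphism of $\mathcal D$, so we may perturb $\bar s_0$ instead of $\bar e$. Simple zeros vary continuously under $C^1$ perturbations, which gives openness.

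For density, first add $\eta tb$ to $\bar s_0^x$. By Sard's theorem for $\bar w_0(t)/t$, almost every $\eta$ makes all zeros of $\bar w_0$ simple and keeps them out of $\mathcal Z\cup\{T\}$. A small change in $\bar s_0^u$ then gives (i).

The quantities in (ii) are the integrals of $\bar w_0$ against $\psi d$ and $K(t_i,\cdot)d$. These functions are continuous and not identically zero. So a small change in $\bar s_0^x$, supported away from the $t_i$, gives (ii) without changing the zeros.

Finally, if $l\ge1$, we rescale $\bar s_0^u$ slightly near $t_1$. This changes $\ell_1$ and nothing else in $\zeta_2$. The coefficient of $\ell_1$ is nonzero, so (iii) can be achieved. $\square$

### 5.3. Convergence Rate.

THEOREM 5.3. *Let Assumptions 1.1 and 5.1 hold, and let $P$ be $\Pi$ or the identity. Let $\bar E$ be given by (5.1), and let $\bar e$ be regular. There are $\sigma_0,a,c_4,c_5>0$ such that for every $\sigma\in(0,\sigma_0]$ there is $\epsilon>0$ for which all data in $\mathcal U(\bar e,\bar E,\epsilon)$ satisfy*

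$$c_4\sigma^{2m}\le\liminf_{k\to\infty}\|e_k\|_1^{1/k}\le\limsup_{k\to\infty}\|e_k\|^{1/k}\le c_5\sigma^{2m}.$$

*Moreover, $|E_k(t)|>|d(t)|/2$ on $[a\sigma,2a\sigma]$ for all $k$.*

*Proof.* Let $\ell=2\ell_0$. Fix $a>0$ with $2a<\ell_0$ and $8ac_3|\nu|\le c_2$, and put $I_\sigma=[a\sigma,2a\sigma]$.

Order symbols in $\sigma$ refer to $\sigma\to0$ and are uniform in $k$ and $\epsilon$. We choose $\epsilon$ after $\sigma$. Thus the terms $O(\epsilon)$ and $O(\sqrt\epsilon)$, whose constants may depend on $\sigma$, are negligible compared with the finitely many powers of $\sigma$ that occur. Since (2.4) and (2.5) are homogeneous, we may divide all steps by $h$. Define

$$\mu_k=\int_{S_k}t^m|w_k|\,dt,\qquad W_k=\|1_{S_k}w_k\|+\sqrt\epsilon\,\|s_k\|.$$

We call the index $k$ *trapped* if

$$S_k\subset[0,\ell\sigma],\qquad I_\sigma\subset S_{k+1},\qquad0<W_k\le\sigma^{-2m-1}\mu_k,$$

and, for one choice of sign, $\pm w_k\ge-\mu_k$ throughout $S_k$.

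*One of the indices 1 and 2 is trapped.* By (i) and (2.5), $S_1$ agrees with the union of the intervals $\{t\in[0,T]\mid|t-t_i|\le\ell_i\sigma\}$, except within distance $o(\sigma)$ of the points $t_i\pm\ell_i\sigma$. In particular $I_\sigma\subset S_1$ and $|S_1|=O(\sigma)$. For $k=1,2$, (2.1) and (2.4) give

$$s_k(t)=\int_0^TG(t,r)v\,d(r)\big(1_{S_{k-1}}w_{k-1}-1_{S_k}w_k\big)(r)\,dr+O(\epsilon). \tag{5.3}$$

The integral term satisfies the homogeneous linearized state equation, so (5.2) applies to it.

By (2.3), $s_1$ and $s_2$ are bounded, and (5.3) gives $s_1=\bar s_1+O(\sigma)$. By (ii) and (2.5), the points of $S_1$ near $t_1,\dots,t_l$ do not belong to $S_2$. Hence $S_2\subset[0,\ell\sigma]$. On $[0,\ell\sigma]$,

$$\kappa^Ts_1^u=\zeta_1+o(1),\qquad w_1=t^m(\zeta_1/m+o(1))+O(\epsilon). \tag{5.4}$$

Therefore $|w_1|=O(\sigma^m)|Ps_1|$ there. Since $m\ge2$, (2.5) gives $I_\sigma\subset S_2$.

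If $l=0$, then $S_1\subset[0,\ell\sigma]$. By (5.4), $\mu_1$ has exact order $\sigma^{2m+1}$, $W_1=O(\sigma^m)$, and $w_1$ has one sign on $S_1$ up to $O(\epsilon)$. So the index 1 is trapped.

If $l\ge1$, we use (5.3) with $k=2$. It gives $\|s_2\|=O(\sigma)$, so the term in $w_2$ contributes $O(\sigma^2)$. The part of $S_1$ in $[0,\ell\sigma]$ contributes $O(\sigma^{m+1})$. The remaining parts of $S_1$ give, on $[0,\ell\sigma]$,

$$\kappa^Ts_2^u=\sigma(\zeta_2+o(1)),\qquad w_2=\sigma t^m(\zeta_2/m+o(1))+O(\epsilon).$$

This has the form (5.4) for $s_2/\sigma$. The same reasoning shows that $I_\sigma\subset S_3$ and that the index 2 is trapped.

*If $k$ is trapped, then so is $k+1$.* Let $\phi=1_{S_k}d\,w_k$, and let $\tilde s$ solve $(J+1_{S_{k+1}}\bar E)\tilde s=\phi v$. By (2.2), (2.4), and the bound on $W_k$,

$$\|s_{k+1}-\tilde s\|=O(\epsilon)\|s_k\|=O(\sqrt\epsilon)\mu_k,\qquad\|\tilde s\|\le W_k. \tag{5.5}$$

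Put $\chi(t)=\int\min(t,r)r^{m-1}|\phi(r)|\,dr$. For $t,r\in[0,\ell\sigma]$ we have $tr/(\ell\sigma)\le\min(t,r)\le r$, and hence

$$\frac{t\,\min|d|}{\ell\sigma}\,\mu_k\le\chi(t)\le\delta_0\mu_k. \tag{5.6}$$

Where $w_k$ has the sign opposite to the chosen one, $|w_k|\le\mu_k$. These points contribute at most $\delta_0t(\ell\sigma)^m\mu_k=O(\sigma^{m+1})\chi(t)$ to $\chi(t)$. Lemma 5.1 now shows that, for small $\sigma$, the function $v^T\tilde s$ has one sign on $(0,\ell\sigma]$, and on that interval

$$\tfrac12c_2\chi\le t^{1-m}|v^T\tilde s|\le c_3\chi,\qquad|\nu^T\tilde s^x|\ge\tfrac12c_2\chi. \tag{5.7}$$

We integrate over $I_\sigma\subset S_{k+1}$ for a lower bound and over $[0,\ell\sigma]$ for an upper bound. From (5.5)–(5.7),

$$c_4\sigma^{2m}\mu_k\le\mu_{k+1}\le c_5\sigma^{2m}\mu_k, \tag{5.8}$$

with $c_4,c_5>0$ independent of $\sigma$, $\epsilon$, and $k$.

On $I_\sigma$ we have $t^{m-1}\le2a\sigma$, so (5.7) and the choice of $a$ give

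$$|v^T\tilde s|\le\frac{2c_3|\nu|}{c_2}\,t^{m-1}|\tilde s^x|\le\frac\sigma2|\tilde s^x|.$$

By (5.6) and (5.7), $|\tilde s^x|$ is at least a fixed multiple of $\mu_k$ there. So (5.5) gives $|w_{k+1}|<\frac23\sigma|Ps_{k+1}|$ on $I_\sigma$, and (2.5) gives $I_\sigma\subset S_{k+2}$.

For one choice of sign, $\pm w_{k+1}\ge-O(\sqrt\epsilon)\mu_k\ge-\mu_{k+1}$ on $S_{k+1}$. Also, by (5.5)–(5.8),

$$W_{k+1}\le\big(c_3\delta_0(\ell\sigma)^{m-1}+O(\sqrt\epsilon)\big)\mu_k\le\mu_k\le\sigma^{-2m-1}\mu_{k+1}.$$

Thus $k+1$ is trapped.

It follows that (5.8) holds for all $k\ge2$ and that $I_\sigma\subset S_k$ for all $k$. For $k\ge2$ we have $0<\mu_k\le\|s_k\|_1$ and $\|s_k\|\le\epsilon^{-1/2}\sigma^{-2m-1}\mu_k$. The rate now follows from (2.3), and the statement about $E_k$ from the definition of $S_k$. $\square$

At any extremal of the test problem of [6] that satisfies Assumption 1.1, a small continuous nonvanishing error in the entry $H_{x_2x_2}$ therefore gives an r-factor of exact order $\sigma^4$ from generic nearby starting points.

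Theorem 5.3 has two limitations. Genericity is meant in all of $\mathcal D$, and directions that satisfy the linearized state equation exactly violate (i) and are not covered. The initial Hessian error must also be close to the form (5.1). Whether merely linear convergence is generic for errors of full rank remains open.
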